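\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Perg}{\mathbb{P}_{\mathrm{erg}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SRU}{\operatorname{SRU}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}
\title{A Shannon-McMillan-Breiman Theorem for Spherical Increments and Sequential Multidimensional Universal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every finite-alphabet stationary ergodic process on $\Z^d$ with $d\geq2$, the information per site in the spherical shell $r\leq|v|<r+1$, conditioned on the ball inside it, converges almost surely to the entropy. A single sequential pointer encoder attains this rate shell by shell. Both statements fail for cubes in every dimension, including intervals in dimension one, whenever the relative thickness of the layers tends to zero.
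\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper studies the cost of a single step of a sequential code for multidimensional data.

The Lempel-Ziv algorithm~\cite{LZ78} extends its output as the data arrive and never revises it. Lempel and Ziv~\cite{LZ86} carried it over to images by means of a space-filling curve. Krueger, Mont\'ufar, Seiler, and Siegmund-Schultze~\cite{KMSS} proposed to keep the geometry instead. Their array is a cube that grows by thin layers, and each layer is encoded once, by pointers into the data already seen.

Such schemes are judged by their total length. The benchmark is the Shannon-McMillan-Breiman (SMB) theorem~\cite{Breiman,OW83,Lind}: for an ergodic process $\mu$ of entropy $h$, the information $-\log\mu(x_D)$ in a large cube or ball $D$ is almost surely $(h+o(1))|D|$. This says nothing about an individual layer, whose volume is absorbed by the error term. Yet the individual layer is what has to be transmitted next, and it is the sample on which an adaptive encoder bases its next decision. It is therefore natural to ask whether every sufficiently late layer costs about $h$ per site.

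For cubes it does not. In Section~\ref{sec:cubes} we show that, for any sequence of cubical layers of vanishing relative thickness, some process of arbitrarily small entropy has infinitely many incompressible layers. Atypical layers also mislead the block-size rule of~\cite{KMSS}, and we show that the optimality theorem stated there does not hold for all ergodic processes.

The main result is that the answer changes when the layers are curved. Let $B_r$ be the Euclidean lattice ball of radius $r$ and let $S_r=B_{r+1}\setminus B_r$. For $d\geq2$ and every stationary ergodic process with a finite alphabet,
\begin{equation}\label{eq:main}
\lim_{r\to\infty}-\frac{1}{|S_r|}\log\mu(x_{S_r}\mid x_{B_r})=h\quad\text{almost surely.}
\end{equation}
Thus the SMB theorem may be differentiated with respect to the radius, without any mixing assumption. We also give a pointer code, independent of $\mu$, whose rate on $S_r$ tends to $h$ almost surely. One consequence is that every such process can be streamed at any fixed rate above its entropy, with a delay that is eventually $O(n^{1-1/d})$ at the $n$-th site. The exponent does not depend on the process, although no such uniformity is possible for redundancy~\cite{Shields}.

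The main difficulty is the lower bound in~\eqref{eq:main}. The ball is larger than the shell by a factor of order $r$. Long-range constraints of very small density, which hardly affect the entropy, are therefore numerous enough to determine entire shells from their interiors. We have to show that they cannot be arranged to do so. Breiman's argument controls all pasts by one martingale maximal function, because they are nested. The pasts of the sites of a shell point in different directions and are not nested.

Several earlier results are close to our question. In dimension one, ergodic averages over short moving windows can diverge~\cite{AdJ,BJR}. Jones~\cite{Jones} and Lacey~\cite{Lacey} proved pointwise ergodic theorems on spheres and circles, building on the maximal theorems of Stein and Bourgain~\cite{Stein,Bourgain}. These concern averages of one fixed function. Our Proposition~\ref{prop:shell} is a lattice variant of them, and it yields the upper bound in~\eqref{eq:main}. F\"ollmer and Ort~\cite{FO} and Brettschneider~\cite{Brett} proved Shannon-McMillan theorems of surface order, on boundaries of boxes and along planar curves. They treat $L^1$ convergence of the unconditional information on the surface, under a strong zero-one law, and the limit depends on the shape. We know of no earlier almost sure result for the conditional information of a thin shell of a general ergodic process.

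The proof borrows the idea of velocity averaging from kinetic theory~\cite{GLPS}, the cone decoupling inequality of Bourgain and Demeter~\cite{BD}, which goes back to Wolff~\cite{Wolff}, and the convex extension of a submodular function~\cite{Lovasz}. Our pointers are a conditional form of the interval code of Elias~\cite{Elias87}.

Section~\ref{sec:settings} fixes the notation. Section~\ref{sec:cubes} treats cubical layers. Section~\ref{sec:algorithm} defines the code. Section~\ref{sec:optimality} proves~\eqref{eq:main} (Theorem~\ref{thm:smb}) and the optimality of the code (Theorem~\ref{thm:code}). Section~\ref{sec:remarks} discusses the delay and the scope of the results.

\section{Settings}\label{sec:settings}

Let $\mathcal A$ be an alphabet of cardinality $2\leq A<\infty$. Logarithms have base $A$ unless indicated otherwise, and codewords are written in $\mathcal A$. The shifts $\sigma_v$ act on $\Sigma=\mathcal A^{\Z^d}$, and $\Perg$ is the set of stationary ergodic measures on $\Sigma$. We put
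\[
\Lambda_n=\{0,\ldots,n-1\}^d,\qquad B_r=\{v\in\Z^d:|v|<r\},\qquad S_r=B_{r+1}\setminus B_r,
\]
where $|\cdot|$ is the Euclidean norm. The unit sphere has area $s_d$, and $d\theta$ denotes its uniform probability measure.

For $\mu\in\Perg$ and finite $U,V\subset\Z^d$, the conditional information is
\[
I(V\mid U)=-\log\mu(x_V\mid x_U).
\]
Its mean is $H(V\mid U)$, and the entropy rate is $h=\lim_n n^{-d}H(\Lambda_n)$. We write $e(v\mid U)\in[0,1]$ for the entropy of the distribution $\mu(x_v=\cdot\mid x_U)$. This is a function of $x_U$.

A \emph{sequential code} along finite sets $D_0\subset D_1\subset\cdots$ provides, for each $n$ and each value of $x_{D_n}$, a prefix code for the symbols on $D_{n+1}\setminus D_n$. We denote the $n$-th codeword by $C_n$. Kraft's inequality and the Borel-Cantelli lemma give Barron's bound~\cite{Barron},
\begin{equation}\label{eq:barron}
|C_n|\geq I(D_{n+1}\setminus D_n\mid D_n)-2\log n\quad\text{eventually almost surely.}
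\end{equation}

\section{Cubical Layers}\label{sec:cubes}

In this section $d\geq1$ and $A=2$. Both examples use the following random set. Fix a small $\eta>0$ and rapidly increasing integers $W_j$. Independently for each axis $i\leq d$, each $j\geq1$, and each $m\in\Z$, we \emph{mark} the slab $\{v:m\leq v_i<m+W_j\}$ with probability $\eta/(j^2W_j)$. We call it a $j$-slab starting at $m$. A site is marked with probability at most $2d\eta$.

The marking is a factor of a product of $d$ Bernoulli shifts, one for each axis, and so it is ergodic. It remains ergodic when joined with an independent i.i.d.\ field.

\subsection{Incompressible Layers}

\begin{proposition}\label{prop:cubes}
Let $Q_n=\Lambda_n$ for all $n$, or $Q_n=\{-n,\ldots,n\}^d$ for all $n$. Let $\delta>0$, and let $n_1<n_2<\cdots$ satisfy $n_{i+1}/n_i\to1$. There is a binary $\mu\in\Perg$ with $h\leq\delta$ such that every sequential code along $(Q_{n_i})$ satisfies
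\[
\limsup_{i\to\infty}\frac{|C_i|}{|Q_{n_{i+1}}\setminus Q_{n_i}|}\geq1\quad\text{almost surely.}
\]
The same holds with $I(Q_{n_{i+1}}\setminus Q_{n_i}\mid Q_{n_i})$ in place of $|C_i|$.
\end{proposition}

\begin{IEEEproof}
Put independent fair bits on the marked sites and zeros elsewhere. Then $h\leq\delta$ if $\eta$ is small. Choose $W_j\geq j^2$ so large that $n_{i+1}-n_i\leq W_j/8$ whenever $n_i\leq2j^{4d+1}W_j$.

For $n=W_j,2W_j,\ldots,j^{4d+1}W_j$, consider the event that, on every axis, both $[n,n+W_j/2]$ and its negative lie in marked $j$-slabs. These events are independent and have probability $\gtrsim j^{-4d}$, so one of them occurs with probability tending to one. Hence, almost surely for infinitely many $j$, the marking determines indices $i<i'$ such that $D=Q_{n_{i'}}\setminus Q_{n_i}$ is entirely marked and $|D|\geq W_j/4$.

Given the marking and the symbols on $Q_{n_i}$, the word $x_D$ is uniform. By Kraft's inequality, $|C_i|+\cdots+|C_{i'-1}|\geq|D|-j$ with conditional probability at least $1-2^{-j}$. The claim follows from the Borel-Cantelli lemma. Conditional information also satisfies Kraft's inequality, so the same argument applies to it.
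\end{IEEEproof}

\subsection{The Recurrence Rule}

The algorithm $\SRU_\phi$ of~\cite{KMSS} works as follows. Having parsed $\Lambda_m$, with current block size $k$, it parses $\Lambda_{(\lfloor m/k\rfloor+1)k}\setminus\Lambda_{\lfloor m/k\rfloor k}$ into $k$-blocks. It switches irrevocably to $k+1$ once the fraction of $k$-blocks holding repeated words reaches $\phi$. One cubical sub-word of each block is copied from an earlier block, and the other symbols are written out. Let $C_\phi(x_{\Lambda_n})$ be the resulting code. Theorem~V.1 of~\cite{KMSS} asserts that its rate tends to $h$ for every ergodic process.

\begin{proposition}\label{prop:sru}
For every $\delta>0$ there is a binary $\mu\in\Perg$ with $h\leq\delta$ such that, for every $0<\phi<1$, almost surely $\limsup_n n^{-d}|C_\phi(x_{\Lambda_n})|\geq1-\delta$.
\end{proposition}

\begin{IEEEproof}
Put zeros on the marked sites and independent Bernoulli$(\eta)$ bits elsewhere, with $\eta$ small. We show that the block size overshoots, and then that almost nothing is copied.

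\emph{Part one.} Fix a large $j$. A trial begins at a switch, say to size $k$ at side length $m$. It succeeds if the size reaches $jk$ by side length $m+W_j$. The first trial begins at the switch to $\lceil\log W_j\rceil$. After a failure, the next trial begins at the first switch beyond $m+W_j$. We allow $j^{3d+1}$ trials. The size grows by a factor of at most $j$ from one trial to the next. We can therefore choose $W_j$ so large that $j\leq k$ and $(jk)^3\leq W_j$ in all of them.

The symbols on $\Lambda_m$ do not depend on the slabs starting at or after $m$. With conditional probability $\gtrsim j^{-3d}$, a marked $j$-slab starts in $[m,m+W_j/j)$ on every axis. Then $x$ vanishes between side lengths $m+W_j/j$ and $m+W_j$. The size in force at $m+W_j/j$ has been used only since $m$, so for large $j$ the zero blocks force a switch before $m+W_j/2$. Each further size is abandoned after $O(1)$ layers, and the trial succeeds. Thus almost surely some trial succeeds for infinitely many $j$.

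\emph{Part two.} After a success, let $n$ be the first side length beyond $j(m+W_j)$ at which a layer ends. There are only $2^{k^d}$ words of size $k$, which gives $\log m=O(k^d)$ and hence $\log n=O(k^d)$.

The number of blocks of size at least $jk$ in $\Lambda_n$ is $O((n/jk)^d+n^{d-1/2})$. The second term accounts for the first layer of each size, the only one that can overlap earlier layers. For $d\geq2$ these layers contain $O(\sum_{k'\leq n}(n/k')^{d-1})$ blocks. For $d=1$ each size is used at least twice before a switch, so there are $O(\sqrt n)$ sizes.

Given the marking, a cube with $s$ unmarked sites carries the same word as a specified different translate with probability at most $(1-\eta)^s$. To see this, reveal the symbols in order along the translation vector. So, eventually almost surely, each sub-word copied from a different location has $O(\log n)$ unmarked sites. Charge each unmarked site to the first block containing it. Then all but $O(j^{-d}n^d)+o(n^d)$ of the unmarked sites of $\Lambda_n$ are written out, and their density is at least $1-2d\eta$ in the limit.
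\end{IEEEproof}

\section{Sequential Algorithm}\label{sec:algorithm}

From now on $d\geq2$. We define a sequential code along the balls $B_r$, $r=0,1,\ldots$. We first describe the encoding of a shell for a given grid, and then the choice of the grid.

\subsection{The Coding Algorithm}

Fix a size $k$ and an offset $p\in\Lambda_k$. List in lexicographic order the cubes $\lambda=v+\Lambda_k$, $v\in p+k\Z^d$, that meet $S_r$. The \emph{stem} of $\lambda$ consists of the two shapes $\lambda\cap B_r$ and $\lambda\cap S_r$, translated by $-v$, and the symbols on the first of them. The decoder knows all stems. The \emph{word} of $\lambda$ consists of the symbols on $\lambda\cap S_r$. It is encoded as follows.
\begin{enumerate}
\item Look through the earlier cubes of the list that have the same stem. If the latest of them with the same word is $g$ places back among these cubes, write the pointer $g+1$.
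\item If there is no such cube, write the pointer $1$, followed by the word.
\end{enumerate}
An integer $g$ is written in a prefix code of length $\log g+2\log(1+\log g)+O(1)$, as in~\cite{Elias75}.

\subsection{The Parsing Algorithm}

For the shell $S_r$, try all $1\leq k\leq1+\log(r+1)$ and all $p\in\Lambda_k$. For each choice, write $k$ and $p$, followed by the encoding above. The codeword $C_r$ is the shortest of these strings. The words partition the shell, so no symbol is encoded twice, and earlier codewords are never changed.

\section{Optimality}\label{sec:optimality}

\begin{theorem}\label{thm:smb}
Let $d\geq2$ and let $\mu\in\Perg$ have entropy rate $h$. Then, as $r\to\infty$ through the integers,
\[
\frac{I(S_r\mid B_r)}{|S_r|}\to h\quad\text{for $\mu$-almost every $x$.}
\]
\end{theorem}

\begin{theorem}\label{thm:code}
Let $d\geq2$ and let $\mu\in\Perg$ have entropy rate $h$. The code of Section~\ref{sec:algorithm} satisfies $|C_r|/|S_r|\to h$ almost surely. Every sequential code along $(B_r)$ satisfies $\liminf_r|C_r|/|S_r|\geq h$ almost surely.
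\end{theorem}

\subsection{Outline of the Proof}

We compare the information in a shell with blurred versions of it. In $\Phi(t,w,\tau)$ the shell has thickness $t$. The center of the conditioning ball is randomized by $w$ and then moved a distance $\tau$ away from the site being predicted. If these parameters are proportional to the radius, the ordinary ergodic theorem gives $\Phi\geq h$ in the limit, up to a small error (Lemma~\ref{lem:coarse}). We descend from there to $(t,w,\tau)=(1,0,0)$ with summable losses.

Lemma~\ref{lem:averaging} decreases $t$ when $t\ll w$. It uses only that the balls tangent to each other at a given site are nested. Lemma~\ref{lem:lens}(a) decreases $w$. It uses that the information in a small lens does not depend on the order in which the lens is read.

The second step also decreases the ratio $\tau/w$, which has to stay large. Lemma~\ref{lem:lens}(b) restores the ratio for all spheres outside an exceptional set. The spheres that are exceptional at several consecutive scales are too few to account for a positive fraction of the centers, and stationarity disposes of them (Proposition~\ref{prop:return}).

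The upper bound needs only the ergodic theorem on shells (Proposition~\ref{prop:shell}), which follows from Lemma~\ref{lem:averaging}.

\subsection{Formal Proof}

Fix a continuous piecewise linear probability density $\chi$ on $\R$, supported in $[0,1]$. Let $\varphi$ be the probability density on $\R^d$ proportional to $(1-|y|^2)_+^{d+3}$. It satisfies $\int|\hat\varphi(\xi)|(1+|\xi|^2)\,d\xi<\infty$. Put $\chi_t=t^{-1}\chi(\cdot/t)$ and $\varphi_w=w^{-d}\varphi(\cdot/w)$. Implied constants may depend on $d$, $A$, and $\chi$.

A \emph{dyadic} number is an integer power of two, and $R$ is always dyadic. The sphere with center $c$ and radius $r$ is the point $z=(c,r)\in\R^{d+1}$. Statements at scale $R$ concern $|c|\leq R$ and $R\leq r<2R$, and involve only sites of norm at most $10R$.

We first need pointwise forms of the basic entropy inequalities. Call a set of sites, or of pairs of sites, \emph{tame} if it is cut out by a Boolean combination of at most $D_0$ polynomial inequalities of degree at most $D_0$, with arbitrary real coefficients. The constant $D_0$ is chosen so that all sets used below are tame. There are $R^{O(1)}$ tame sets at scale $R$, since the number of cells of a hyperplane arrangement in a fixed dimension is polynomial in the number of hyperplanes.

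A \emph{chain} is a list of sites $v_1,\ldots,v_m$ with sets $U_j\not\ni v_j$ such that $U_j\cup\{v_j\}\subseteq U_{j+1}$. A family $(v_j,U_j)$ is tame if $\{v_j\}$ and $\{(u,v_j):u\in U_j\}$ are tame.

\begin{lemma}\label{lem:pointwise}
There is an event $\Good_R$ of probability $1-O(1/R)$ on which, for all tame chains and all tame families of subsets $U_j'\subseteq U_j$,
\begin{align}
\sum_jI(v_j\mid U_j)&\leq\min\Big\{m,\ \sum_jI(v_j\mid U_j')\Big\}+O(\log R),\label{eq:cond}\\
\Big|\sum_j\big(I(v_j\mid U_j)-e(v_j\mid U_j)\big)\Big|&\leq m^{1/2}R^{1/4}.\label{eq:mart}
\end{align}
\end{lemma}

\begin{IEEEproof}
Conditioning successively on $x_{U_m},\ldots,x_{U_1}$ shows that $\prod_j\mu(x_{v_j}\mid x_{U_j'})/\mu(x_{v_j}\mid x_{U_j})$ has mean at most one. The same holds with the numerators replaced by $1/A$. The terms in~\eqref{eq:mart} are martingale differences whose moments are bounded in terms of $A$. By Burkholder's inequality, the $q$-th moment of their sum is $O_q(m^{q/2})$ for every $q\geq2$. Markov's inequality makes each failure probability smaller than any prescribed power of $1/R$, and a union bound finishes the proof.
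\end{IEEEproof}

By integration over superlevel sets, the lemma also applies to sums with nonnegative weights whose superlevel sets are tame. The errors are then multiplied by the largest weight.

Let $U(v,c)$ be the set of sites closer to $c$ than $v$ is, with ties broken lexicographically. Draw $c_1$ from $\varphi_w(\cdot-c)$ and move it a distance $\tau$ directly away from $v$. Let $\kappa_v$ be the law of the resulting point $c'$. For $w=\tau=0$ this is the point mass at $c$. For $w>0$ it has the density
\begin{equation}\label{eq:kappa}
\kappa_v(c')=\varphi_w\Big(c'-c+\tau\frac{v-c'}{|v-c'|}\Big)\Big(1-\frac{\tau}{|v-c'|}\Big)^{d-1}.
\end{equation}
Define
\[
\Phi(z;t,w,\tau)=\frac1{s_dr^{d-1}}\sum_v\chi_t(|v-c|-r)\int I(v\mid U(v,c'))\,\kappa_v(dc').
\]
By the chain rule,
\begin{equation}\label{eq:finest}
\Phi((0,r);1,0,0)\leq\|\chi\|_\infty\frac{I(S_r\mid B_r)}{s_dr^{d-1}}.
\end{equation}

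A \emph{ray field} is a measurable family $f(v,\theta,\rho)=f(0,\theta,\rho)\circ\sigma_v$ of $[0,1]$-valued random variables, indexed by sites $v$, directions $\theta$, and radii $\rho$. We associate with it
\begin{equation}\label{eq:Psi}
\Psi_f(z;t,w,\tau)=\int d\theta\sum_v\chi_t((v-c)\cdot\theta-r)\int\varphi_w(v-c-\rho\theta)f(v,\theta,\rho+\tau)\,d\rho.
\end{equation}
For $1\leq t\leq w$, a plate of thickness $t$ and width $w$ contains $O(tw^{d-1})$ sites. Hence $\Psi_f$ is $O(1)$ and is $O(1/t)$-Lipschitz in $z$. The ray field of interest is
\[
g(v,\theta,\rho)=e(v\mid U(v,v-\rho\theta)).
\]

The scales are organized in \emph{levels} $N$, which are large dyadic numbers. We put
\[
K=6d+1,\qquad\epsilon=N^{-2},\qquad\beta=N^{-b_1},\qquad L=N^{b_2}.
\]
The integer $b_1=b_1(d)$ is fixed in Lemma~\ref{lem:averaging}. The integer $b_2=b_2(d)$ is chosen afterwards and is much larger. \emph{The exponents in $N^{O(1)}$ never depend on $b_2$.} A dyadic triple $(t,w,\tau)$ is \emph{admissible} at level $N$ if
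\[
\max\{1,R2^{-3N}\}\leq t\leq w\leq\tau\leq R2^{-N/2}\quad\text{and}\quad\tau\leq L^4t.
\]
A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. Examples are $L^{O(1)}\tau/R$ and $L^{O(1)}R^{-1/4}\log R$. We write $\TV$ for the total variation in $\rho$.

\begin{lemma}\label{lem:compare}
On $\Good_R$, the difference $\Phi-\Psi_g$ is negligible for all admissible triples. For each $N$ there is a ray field $f$ with $|f-g|\leq\epsilon$ and
\begin{equation}\label{eq:TV}
\E\TV f(0,\theta,\cdot)\leq N^2\quad\text{for all }\theta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For fixed $c'$ the sets $U(v,c')$ form a chain. The weight $\chi_t(|v-c|-r)\kappa_v(c')$ is $O(t^{-1}w^{-d})$, is carried by $O(tR^{d-1})$ sites, and vanishes unless $|c'-c|\leq2\tau$. By~\eqref{eq:mart}, replacing $I$ by $e$ changes $\Phi$ by $O((\tau/w)^dR^{-1/4})$. Now substitute $c_1=v-\rho\theta$, so that $c'=v-(\rho+\tau)\theta$ and $dc_1=s_d\rho^{d-1}d\rho\,d\theta$. Since $\rho/r=1+O(w/R)$ and $|v-c|=(v-c)\cdot\theta+O(w^2/R)$, we obtain $\Psi_g$ up to a negligible error.

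The sets $U(v,v-\rho\theta)$ increase with $\rho$. Thus $Y=1-g(v,\theta,\cdot)$ is a submartingale with values in $[0,1]$ and a discrete set of jump times. Let $f$ keep its value until it differs from $g$ by at least $\epsilon$, and then reset it to $g$. For the values $Y,Y'$ at consecutive resetting times, $\E(Y'-Y)^2\leq\E(Y'^2-Y^2)$. So the squared jumps of $f$ have expected sum at most one. Each jump has size at least $\epsilon$, which gives~\eqref{eq:TV}.
\end{IEEEproof}

Before proceeding, we recall the decoupling inequality in the form needed here. It results from~\cite[Theorem~1.2]{BD} in dimension $d+1$. H\"older's inequality contributes $\gamma^{-2}$, and we allow $\gamma^{-1/2}$ for the arbitrarily small power loss.

\begin{theorem}[Bourgain and Demeter]\label{thm:BD}
Let $p=2(d+1)/(d-1)$ and $\lambda>0$, and let $\gamma>0$ be small. Partition the unit sphere into $O(\gamma^{1-d})$ cells $\Omega$ comparable to caps of radius $\gamma$. Suppose that $F_\Omega\in L^p(\R^{d+1})$ has its spectrum in the set of $(\xi,\eta)$ with $|\eta|\asymp\lambda$, $\big||\xi|-|\eta|\big|\lesssim\gamma^2\lambda$, and $\operatorname{dist}(\xi/\eta,\Omega)\lesssim\gamma$. Then
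\[
\Big\|\sum_\Omega F_\Omega\Big\|_p^p\lesssim\gamma^{-5/2}\sum_\Omega\|F_\Omega\|_p^p.
\]
\end{theorem}

The next lemma shows that averaging along the shell makes averaging across it unnecessary.

\begin{lemma}\label{lem:averaging}
Let $b_1$ be large enough and let $f$ be a ray field satisfying~\eqref{eq:TV}. With probability $1-O(1/N)$,
\[
|\Psi_f((0,r);t,w,\tau)-\Psi_f((0,r);t',w,\tau)|\lesssim\epsilon
\]
simultaneously for all $R$, all $r\in[R,2R)$, and all admissible $(t,w,\tau)$ and $(t',w,\tau)$ with $t\leq t'\leq\beta w$.
\end{lemma}

\begin{IEEEproof}
There are $O(N^4)$ choices for the ratios of $t,t',w,\tau$ to $R$. We fix one and let $R$ vary. Only radii in $[R/2,3R]$ occur, so we may replace $f$ by $f_R+f'$, where
\[
f_R(v,\theta)=f(v,\theta,R),\qquad f'=(f-f_R)\mathbf 1_{[R/2,3R]}(\rho).
\]
We treat these two terms separately, as functions of $\rho\in\R$. For either of them, let $F_\theta(c,r)$ be the $\theta$-integrand of~\eqref{eq:Psi} with $\chi_t-\chi_{t'}$ in place of $\chi_t$. It is defined on all of $\R^{d+1}$.

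We use the translation-invariant norms $\|F\|_q^q=\E\int_{[0,1]^d\times\R}|F|^q$. Plancherel's theorem and Theorem~\ref{thm:BD} carry over to them. To see this, multiply by a band-limited Schwartz function of $c/M$, take expectations, divide by $M^d$, and let $M\to\infty$.

\emph{Part one: frequency decomposition.} We use the coordinates $s=c\cdot\theta+r$, $u=c\cdot\theta$, and $c^\perp=c-u\theta$. If $(\xi,\eta)$ is dual to $(c,r)$, their dual variables are $\eta$, $\zeta=\xi\cdot\theta-\eta$, and $\xi^\perp$. The function $F_\theta$ is bounded, $O(1/t)$-Lipschitz in $s$, and $O(1/w)$-Lipschitz in $(u,c^\perp)$. As $\int(\chi_t-\chi_{t'})=0$, it is also the $s$-derivative of a function bounded by $O(t')$. With a uniform error $O(\epsilon)$, we can therefore restrict it by smooth Fourier cutoffs to
\[
\epsilon/t'\lesssim|\eta|\lesssim1/(\epsilon t),\qquad|\zeta|,\,|\xi^\perp|\lesssim1/(\epsilon w).
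\]
We split it smoothly and dyadically into $O(N^3)$ pieces with
\[
|\eta|\asymp\lambda,\qquad|\zeta|\asymp1/\ell,\qquad|\xi^\perp|\asymp\gamma\lambda,
\]
where $\ell\leq R$ and $\gamma\geq(\lambda\ell)^{-1/2}$. The piece with $\ell=R$ includes all smaller $|\zeta|$, and the piece with $\gamma=(\lambda\ell)^{-1/2}$ includes all smaller $|\xi^\perp|$. The convolution kernels have bounded $L^1$ norm, so the pieces are uniformly bounded. In every piece $\gamma^2\lesssim\beta N^4$.

The term with $f_R$ does not depend on $u$, so it only has pieces with $\ell=R$. We multiply these by a fixed band-limited Schwartz function of $r/R$ that is at least one on $[1,2]$. This preserves the frequency restrictions. From now on $F_\theta$ denotes one piece, with $\lambda R$, $\ell/R$, and $\gamma$ fixed.

\emph{Part two: the size of a piece.} We claim that
\begin{equation}\label{eq:L2}
\|F_\theta\|_2^2\lesssim\ell\,m_R(\theta),\qquad\text{where}\quad\sum_Rm_R(\theta)\lesssim N^2.
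\end{equation}
For $f'$, let $m_R(\theta)$ be the expected variation of $f(0,\theta,\cdot)$ on $[R/2,3R]$. Changing $u$ translates $f'$ in $\rho$. Before the decomposition we thus have $\|\partial_uF_\theta\|_1\lesssim m_R(\theta)$ and $\|F_\theta\|_1\lesssim Rm_R(\theta)$. Each piece consequently has $\|F_\theta\|_1\lesssim\ell m_R(\theta)$. Since it is bounded, \eqref{eq:L2} follows.

For $f_R$ we may take $m_R=1$ when $\lambda$ exceeds a small constant. As $\lambda\lesssim N^2$, this concerns $O(\log N)$ values of $R$. Otherwise, at fixed $r$, the piece is the convolution of the stationary field $f_R(\cdot,\theta)$ with a kernel whose Fourier transform is bounded and supported in $|\xi|\asymp\lambda$. We may then take for $m_R(\theta)$ the mass of this annulus under the spectral measure $\nu_R$ of the field. Put
\[
J(f_R,\lambda)=\int\exp\Big(-\lambda^{-2}\sum_i(1-\cos\xi_i)\Big)d\nu_R(\xi).
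\]
This equals $\E[f_R(0)\,(k*f_R)(0)]$, where $k$ is a transition probability of the continuous-time simple random walk. Hence $|J(f_R,\lambda)-J(f_{2R},\lambda)|\leq2\E|f_R(0)-f_{2R}(0)|$. Moreover, $m_R(\theta)\lesssim J(f_R,\lambda)-J(f_R,\lambda/2)$. Doubling $R$ halves $\lambda$, so the sum over $R$ telescopes up to twice the expected variation of $f$. This proves~\eqref{eq:L2}.

\emph{Part three: summation over directions.} A given $(\xi,\eta)$ lies in the frequency region of $F_\theta$ for a set of $\theta$ of measure $O(\gamma^{d-3}/(\lambda\ell))$. Indeed, the angle $\alpha$ between $\theta$ and $\xi/\eta$ satisfies $\alpha\asymp\gamma$ and $\big||\xi|\cos\alpha-|\eta|\big|\lesssim1/\ell$. It is thus confined to an interval of length $O(1/(\gamma\lambda\ell))$. For the smallest $\gamma$, the asserted bound is just the measure of a cap of radius $O(\gamma)$.

Let $F_\Omega=\int_\Omega F_\theta\,d\theta$ and $F=\sum_\Omega F_\Omega$. The Cauchy-Schwarz inequality on the Fourier side and~\eqref{eq:L2} give
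\[
\sum_\Omega\|F_\Omega\|_2^2\lesssim\gamma^{d-3}\lambda^{-1}\int m_R\,d\theta.
\]
Also $\|F_\Omega\|_\infty^{p-2}\lesssim\gamma^{(d-1)(p-2)}=\gamma^4$. Theorem~\ref{thm:BD} applies because $1/\ell\leq\gamma^2\lambda$. Together with Bernstein's inequality it yields
\[
\E\sup_r|F(0,r)|^p\lesssim\lambda(1+\lambda)^d\|F\|_p^p\lesssim N^{2d}\gamma^{d-3/2}\int m_R\,d\theta.
\]
We apply Markov's inequality with threshold $\epsilon N^{-3}$ and sum over $R$, the pieces, and the ratios. Since $d\geq2$, the total probability is $O(N^{C(d)}\beta^{1/4})$. This is $O(1/N)$ for large $b_1$.
\end{IEEEproof}

As a first consequence we obtain a lattice version of the theorems of Jones and Lacey.

\begin{proposition}\label{prop:shell}
Let $F$ be bounded and measurable on $\Sigma$. Let $\psi(\theta,s)$ be bounded, compactly supported, and continuous almost everywhere. Then almost surely
\[
\lim_{r\to\infty}\frac1{s_dr^{d-1}}\sum_v\psi\Big(\frac v{|v|},|v|-r\Big)F(\sigma_vx)=\iint\psi\,d\theta\,ds\;\int F\,d\mu.
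\]
In particular, $|S_r|\sim s_dr^{d-1}$.
\end{proposition}

\begin{IEEEproof}
By linearity, approximation from above and below, and shifts of the real parameter $r$, we may assume that $0\leq F\leq1$ and $\psi=\psi_0(\theta)\chi(s)$, with $\psi_0$ Lipschitz and $[0,1]$-valued. Let $M_t$ be the average in question with $\chi_t$ in place of $\chi$.

The ray field $f=\psi_0(\theta)F(\sigma_vx)$ has no variation. The substitution in the proof of Lemma~\ref{lem:compare} shows that $\Psi_f-M_t$ is negligible for admissible triples. Apply Lemma~\ref{lem:averaging} with $t'=2t$ and $w=\tau=2t/\beta$. By the Borel-Cantelli lemma, almost surely for all large dyadic $N$ we have $|M_t-M_{2t}|\lesssim N^{-2}$ whenever $t\geq1$ and $N\leq\log_2(R/t)<2N$. Summation gives $|M_1-M_{R2^{-N}}|\lesssim1/N$. For fixed $N$, the multiparameter ergodic theorem shows that $M_{R2^{-N}}$ has the asserted limit up to $O(2^{-N})$.
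\end{IEEEproof}

The following lemma is the starting point of the descent.

\begin{lemma}\label{lem:coarse}
Fix positive ratios $t/R\leq w/R\leq\tau/R\leq1/10$. Then almost surely
\[
\liminf_{R\to\infty}\ \inf_{R\leq r<2R}\Psi_g((0,r);t,w,\tau)\geq h.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\rho_0$ and bound $g$ from below by $g_*(v,\theta)=\inf_{\rho\geq\rho_0}g(v,\theta,\rho)$. For fixed $\theta$, the weight of $g_*(v,\theta)$ in~\eqref{eq:Psi} is $R^{-d}k(v/R)$, where $k$ ranges over a compact family of continuous probability densities with a common bounded support. By the ergodic theorem, Fubini's theorem, and Fatou's lemma, the lower limit is at least $\int\E g_*(0,\theta)\,d\theta$.

As $\rho_0\to\infty$, martingale convergence shows that $\E g_*(0,\theta)$ tends to the entropy of $x_0$ given the half-space $\{u:u\cdot\theta<0\}$. For almost every $\theta$ the function $u\cdot\theta$ orders $\Z^d$ totally. The chain rule for $\Lambda_n$ in this order gives $h\leq H(0\mid U)$ for every finite subset $U$ of the half-space.
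\end{IEEEproof}

The next lemma changes the conditioning balls. It is here that we use the chain rule, rather than the mere fact that tangent balls are nested.

\begin{lemma}\label{lem:lens}
There is a constant $C_0$ with the following property for large $N$. Let $(t,w',\tau')$ be admissible, with $t\geq L^{-3/2}w'$ and $\epsilon^{5K}L^2\leq\tau'/w'\leq L^2$. On $\Good_R$, consider the inequality
\begin{equation}\label{eq:step}
\Phi(z;t,w,\tau)\geq\Phi(z;t,w',\tau')-C_0\epsilon.
\end{equation}
\begin{itemize}
\item[(a)] If $w\in\{0,w'/L\}$ and $\tau=\epsilon^5w\tau'/w'$, then~\eqref{eq:step} holds for all $z$.
\item[(b)] If $w=w'/L$, $t\asymp\beta w$, and $\tau\asymp L^2w$, then in each dyadic cube $Q\subset\R^{d+1}$ of side $w'$, the points violating~\eqref{eq:step} lie in at most $L^{d-1/(2d)}$ dyadic cubes of side $w$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
In both cases, fix a dyadic cube $Q$ of side $w'$ and a point $(c_0,r_0)\in Q$, and let $z\in Q$. We write $\kappa_v$ and $\kappa_v'$ for the laws belonging to $(w,\tau)$ and $(w',\tau')$. Put
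\[
a=\epsilon^{-4}w'/\tau',\qquad T=\epsilon^{-2}aw'.
\]
Then $L^{-2}\leq a\leq N^{O(1)}L^{-2}$, and for large $b_2$,
\begin{equation}\label{eq:sizes}
w'a=\epsilon^2T,\qquad\tau a^2\leq\epsilon^2T,\qquad\tau'a^2=\epsilon^{-2}T,\qquad L^{-2}\leq T\leq\epsilon t.
\end{equation}

\emph{Part one: lenses.} We write sites in polar form as $c_0+p\theta$. For a direction $\omega$ and a radius $\rho$, let $\Gamma(\theta)=\rho-T+T|\theta-\omega|^2/a^2$. Define the \emph{floor} and the \emph{lens} as the sets of sites
\[
G=\{p<\Gamma(\theta)\},\qquad P=\{\Gamma(\theta)\leq p<\rho\}.
\]
A site of $P$ is \emph{deep} if $\Gamma(\theta)+\epsilon T\leq p\leq\rho-\epsilon T$. The pairs $(\omega,\rho)$ with $v\in P$ have a measure $m\asymp a^{d-1}T$ that does not depend on $v$. The site $v$ is deep for all but a fraction $O(\epsilon)$ of them. We claim that, for deep $v$,
\begin{equation}\label{eq:incl}
U(v,c')\subseteq G\cup P\quad\text{if }c'\in\operatorname{supp}\kappa_v,\qquad G\subseteq U(v,c')\quad\text{if }c'\in\operatorname{supp}\kappa_v'.
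\end{equation}

Let $v=c_0+p\theta$. In the first case $c'=c_0+y-\tau\theta$ with $|y|\lesssim w'$. Seen from $c_0$ in direction $\vartheta$, the sphere through $v$ with center $c'$ is at distance
\[
p+y\cdot(\vartheta-\theta)+\tfrac12\tau|\vartheta-\theta|^2+O(\tau'^2/R)=p+\tfrac12\tau a^2k^2+O(\epsilon^2T(1+k)),
\]
where $k=|\vartheta-\theta|/a$. By~\eqref{eq:sizes} this is at most $\rho-\epsilon T+O(\epsilon^2T(1+k^2))$. It is less than $\rho$ if $k\leq3$, and less than $\rho+Tk^2/3\leq\Gamma(\vartheta)$ if $k>3$. In the second case the same formula holds with $\tau'$ in place of $\tau$. Since $\tau'a^2=\epsilon^{-2}T$, the distance exceeds $p-\epsilon T+T(2k+k^2)\geq\Gamma(\vartheta)$. This proves~\eqref{eq:incl}.

\emph{Part two: reading a lens in different orders.} For $v\in P$ put
\[
\pi_{c'}(v)=I\big(v\mid G\cup(P\cap U(v,c'))\big).
\]
By the chain rule, $\sum_{v\in P}\pi_{c'}(v)$ equals $I_P:=I(P\mid G)$ for every $c'$. By~\eqref{eq:cond}, $I_P\leq|P|+O(\log R)$. For a function $Y$ of the lens, let
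\[
\Av_\omega Y=\frac1m\int\chi_t\big(\rho-r-(c-c_0)\cdot\omega\big)\,Y\,d\rho,\qquad\Av Y=\frac1{s_dr^{d-1}}\int\Av_\omega Y\,d\omega.
\]
A sector of aperture $a$ and thickness $O(t)$ contains $O(t(Ra)^{d-1})$ sites, so $\Av_\omega I_P\lesssim R^{d-1}$. Errors of size $L^{O(1)}\log R$ per lens contribute negligibly to $\Av$. We claim that
\begin{align}
\Phi(z;t,w',\tau')&\leq\Av I_P+O(\epsilon),\label{eq:upper}\\
\Phi(z;t,w,\tau)&\geq\Av(I_P+D_P)-O(\epsilon),\label{eq:lower}
\end{align}
where $D_P=\sum_{v\in P}\int\pi_{c'}(v)\,\kappa_v(dc')-I_P$.

To see this, replace $\sum_v$ in the definition of $\Phi$ by $m^{-1}\iint d\omega\,d\rho\sum_{v\in P}$. On $P$ we have $|v-c|=\rho-(c-c_0)\cdot\omega+O(T)$, and $T\leq\epsilon t$. We may thus replace the weight $\chi_t(|v-c|-r)$ by the one in $\Av_\omega$, and we may omit or restore the sites that are not deep. By the first bound in~\eqref{eq:cond}, each change costs $O(\epsilon)$.

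Now fix $P$ and $c'$ and apply the second bound in~\eqref{eq:cond} to the deep sites. For~\eqref{eq:lower}, the chain consists of the sets $G\cup(P\cap U(v,c'))$, which contain $U(v,c')$ by~\eqref{eq:incl}. For~\eqref{eq:upper}, the chain consists of the sets $U(v,c')$. Let $c_1$ be the point at distance $\tau'$ from $c'$ towards $v$. Then $U(v,c')$ contains $G\cup(P\cap U(v,c_1))$, so $I(v\mid U(v,c'))$ may be replaced by $\pi_{c_1}(v)$. Under $\kappa_v'$, the law of $c_1$ does not depend on $v$, and summing over $v\in P$ gives $I_P$. This proves both inequalities.

If $w=0$, then $D_P=0$. Otherwise put $n=\tau a/w$. Let $\perp$ denote the projection onto $\omega^\perp$, and let $y_v=(v-c_0)^\perp/(\rho a)$, so that $|y_v|\leq1$ on $P$. By~\eqref{eq:kappa},
\begin{equation}\label{eq:density}
\kappa_v(c')=\varphi_w(c'-c+\tau\omega+nw\,y_v)+O(na\,w^{-d}).
\end{equation}
Both densities vanish unless
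\begin{equation}\label{eq:range}
|c'-c+\tau\omega|\leq2(1+n)w.
\end{equation}
In case (a) we have $n=\epsilon$. Then $\kappa_v$ differs by $O(\epsilon w^{-d})$ from a density independent of $v$, so $|D_P|\lesssim\epsilon I_P$. This proves (a).

\emph{Part three: convexity.} In case (b) we have $1\leq n\leq N^{O(1)}$. For a real function $q$ on $P$, let
\[
F(q)=\int_\R\big(I(\{q>s\}\mid G)-I_P\mathbf 1_{s<0}\big)\,ds.
\]
This is the Lov\'asz extension of the information. It is $I_P$-Lipschitz in the supremum norm, and $F(q+s)=F(q)+sI_P$ for constants $s$. Suppose that $q$ and $q'$ have tame superlevel sets and oscillation $O(1)$. Applying~\eqref{eq:cond} to their superlevel sets gives
\begin{align}
\langle\pi_{c'},q\rangle&\leq F(q)+O(\log R),\label{eq:support}\\
F(q\vee q')+F(q\wedge q')&\leq F(q)+F(q')+O(\log R).\label{eq:submod}
\end{align}
For $q_{c'}(v)=-|v-c'|^2/(2\rho T)$, the chain rule gives $\langle\pi_{c'},q_{c'}\rangle=F(q_{c'})$.

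Let $\bar c=c_0+(c-c_0)^\perp$ and $q=q_{\bar c}$. Up to an additive constant,
\[
q=q_{c_0}+b\cdot y,\qquad b=\epsilon^2(c-c_0)^\perp/w',
\]
and $q$ has oscillation $O(1)$ on $P$. If $c'$ satisfies~\eqref{eq:range}, then $q_{c'}-q$ has oscillation
\[
O\big(nwa/T+(w'+\tau)a^2/T\big)=O(n/L),
\]
because $(v-c_0)\cdot\omega=\rho+O(\rho a^2)$ on $P$. Hence $\langle\pi_{c'},q\rangle\geq F(q)-O(nI_P/L)$.

Put $\delta=n^{d+3}/(\epsilon L)$ and $\Delta(\psi)=F(q+\delta\psi)+F(q-\delta\psi)-2F(q)$. We use this for affine functions of $y$ and their positive and negative parts. By~\eqref{eq:support} with $c'=\bar c$, we have $\Delta(\psi)\geq-O(\log R)$. For $c',c''$ satisfying~\eqref{eq:range}, applying~\eqref{eq:support} to $q\pm\delta\psi$ gives
\begin{equation}\label{eq:stable}
\delta\,|\langle\pi_{c'}-\pi_{c''},\psi\rangle|\leq\Delta(\psi)+O(nI_P/L+\log R).
\end{equation}
Applying~\eqref{eq:submod} to the two pairs $(q,q\pm\delta\psi)$ gives $\Delta(\psi_+)+\Delta(\psi_-)\leq\Delta(\psi)+O(\log R)$. In particular, for a unit vector $u\perp\omega$ and $|s|\leq1$,
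\begin{equation}\label{eq:ramp}
\Delta\big((u\cdot y-s)_+\big)\leq\Delta(u\cdot y)+O(\log R).
\end{equation}

With $c''=c-\tau\omega$ we have $D_P=\int\sum_v(\pi_{c'}(v)-\pi_{c''}(v))\kappa_v(c')\,dc'$. The error term in~\eqref{eq:density} contributes $O(n^{d+1}aI_P)=O(\epsilon I_P)$. We expand the main term by Fourier inversion into the functions $\exp(\mathrm in\xi^\perp\cdot y)$. Each of them is a constant plus a superposition of the ramps $(u\cdot y-s)_+$, with $u=\xi^\perp/|\xi^\perp|$ and total weight $O(1+n^2|\xi|^2)$. Constants are annihilated by $\pi_{c'}-\pi_{c''}$. The range~\eqref{eq:range} has volume $O(n^dw^d)$, and $\hat\varphi$ is radial. So~\eqref{eq:stable}, \eqref{eq:ramp}, and the choice of $\delta$ give
\[
|D_P|\lesssim n^{d+2}\delta^{-1}\bar\Delta+\epsilon I_P+L^{O(1)}\log R,
\]
where $\bar\Delta$ is the mean of $|\Delta(u\cdot y)|$ over unit vectors $u\perp\omega$. By~\eqref{eq:upper} and~\eqref{eq:lower},
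\begin{equation}\label{eq:X}
\Phi(z;t,w',\tau')-\Phi(z;t,w,\tau)\lesssim\epsilon+\int X_\omega(z)\,d\omega,\qquad X_\omega=\frac{n^{d+2}}{\delta R^{d-1}}\Av_\omega\bar\Delta.
\end{equation}

\emph{Part four: counting.} The function $X_\omega$ depends on $z$ only through $r+c\cdot\omega$ and $c^\perp$. It is thus constant in the direction $(-\omega,1)$. Since $\bar\Delta\leq2\delta I_P$, it is bounded by $N^{O(1)}$.

For a fixed lens, $\Delta(u\cdot y)$ is a second difference, with step $\delta u$, of an $I_P$-Lipschitz function of $b$. Its integral over any segment parallel to $u$ telescopes and is at most $2\delta^2I_P$. It is also at least $-O(\log R)$ pointwise. So the mean of $\bar\Delta$ over a ball $|b|\lesssim\epsilon^2$ is $O(\delta^2\epsilon^{-2}I_P+\log R)$. By Markov's inequality, the projection along $(-\omega,1)$ of the set
\[
Z_\omega=\{z\in Q:X_\omega(z)>\epsilon/2\}
\]
has measure at most $N^{O(1)}L^{-1}w'^d$.

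Let $Z$ be the set of $z\in Q$ with $\int X_\omega(z)\,d\omega>\epsilon$. Each $z\in Z$ lies in $Z_\omega$ for a set of $\omega$ of measure at least $N^{-O(1)}$. The vector $(-\omega,1)$ is within distance $s$ of a given linear hyperplane only for a set of $\omega$ of measure $O(\sqrt s)$. Choosing directions one after another, we find that $z\in Z_{\omega_0}\cap\cdots\cap Z_{\omega_d}$ for a set of tuples of measure at least $N^{-O(1)}$, for all of which $|\det((-\omega_i,1))_{i}|\geq N^{-O(1)}$.

For each such tuple, the Loomis-Whitney inequality~\cite{LW}, after a linear change of coordinates, bounds the volume of the intersection by $N^{O(1)}$ times the product of the $(1/d)$-th powers of the measures of the $d+1$ projections. Integrating over the tuples gives
\[
|Z|\leq N^{O(1)}L^{-1-1/d}|Q|.
\]
By Lemma~\ref{lem:compare}, both sides of~\eqref{eq:step} are $O(1/t)$-Lipschitz up to a negligible error. If $C_0$ is large and $z$ violates~\eqref{eq:step}, then by~\eqref{eq:X} all points of $Q$ within distance $\epsilon t$ of $z$ lie in $Z$. They fill a fraction $N^{-O(1)}$ of the dyadic cube of side $w$ containing $z$. Since $Q$ contains $L^{d+1}$ cubes of side $w$, at most $N^{O(1)}L^{d-1/d}\leq L^{d-1/(2d)}$ of them contain a violation.
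\end{IEEEproof}

We now attach standard parameters to each dyadic $w$ with $R/w$ large. Its level is the dyadic $N$ with $N\leq\log_2(R/w)<2N$. With the values of $\beta$ and $L$ at this level, put
\[
t(w)=\beta w,\qquad\Phi[w]=\Phi(z;\beta w,w,L^2w).
\]

\begin{proposition}\label{prop:return}
With probability $1-O(1/N)$, the following holds for all $R$, all $w$ of level $N$, and all $z=(0,r)$ with $R\leq r<2R$.
\begin{itemize}
\item[(i)] If $w\geq L^{K+1}$, then $\Phi[wL^{-j}]\geq\Phi[w]-O(\epsilon)$ for some $1\leq j\leq K$.
\item[(ii)] If $L^{1/2}\leq w<L^{K+1}$, then $\Phi(z;1,0,0)\geq\Phi[w]-O(\epsilon)$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Put $w_j=wL^{-j}$. For $0\leq j\leq K$ with $w_j\geq L^{1/2}$, let
\[
t_j=t(w_j),\qquad\tau_j=\epsilon^{5j}L^2w_j,\qquad\Phi_j=\Phi(z;t_j,w_j,\tau_j),
\]
so that $\Phi_0=\Phi[w]$. For $j\geq1$ let $\Phi_j'=\Phi(z;t_j,w_{j-1},\tau_{j-1})$. The level of $w_j$ is $N$ or $2N$. Hence $t_j\asymp\beta w_j$, the last parameter of $\Phi[w_j]$ is $\asymp L^2w_j$, and all these triples are admissible at level $N$.

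Let $f$ be the field from Lemma~\ref{lem:compare}. We discard the exceptional event of Lemma~\ref{lem:averaging} for $f$ and the complements of $\Good_R$ for $R\geq2^N$. At $z=(0,r)$, Lemmas~\ref{lem:compare} and~\ref{lem:averaging} give $\Phi_j'\geq\Phi_{j-1}-O(\epsilon)$, and Lemma~\ref{lem:lens}(a) gives $\Phi_j\geq\Phi_j'-C_0\epsilon$. Therefore
\begin{equation}\label{eq:descent}
\Phi_j,\ \Phi_j'\geq\Phi[w]-O(\epsilon).
\end{equation}
For (ii), choose $j$ with $L^{1/2}\leq w_j<L^{3/2}$. Lemma~\ref{lem:averaging} replaces $t_j$ by $1$ in $\Phi_j$, and Lemma~\ref{lem:lens}(a) then replaces $(w_j,\tau_j)$ by $(0,0)$.

For (i), let $E$ be the random set of $z\in\R^d\times[R,2R)$ at which
\[
\Phi[w_j]<\Phi_j'-C_1\epsilon\quad\text{for all }1\leq j\leq K,
\]
where $C_1$ is a constant sufficiently larger than $C_0$. By~\eqref{eq:descent}, it suffices to bound the probability that $E$ meets $\{0\}\times[R,2R)$. By stationarity, this is the expected fraction of lattice points $c\in[0,w_1)^d$ for which $E$ meets $\{c\}\times[R,2R)$.

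We work on $\Good_R$, in the column $[0,w_1)^d\times[R,2R)$. Let $Y(z)$ be the absolute difference between the values of $\Psi_f$ at the triples of $\Phi_1$ and $\Phi[w_1]$. These triples differ only in their last entries, by $O(L^2w_1)$. Thus~\eqref{eq:Psi} shows that the integral of $Y$ over the column has mean $O(w_1^{d+1}L^2V_R)$. Here $V_R$ is the expected variation of $f$ on $[R/2,3R]$, averaged over $\theta$, and $\sum_RV_R\lesssim N^2$.

On $E$, Lemma~\ref{lem:lens}(a) gives $\Phi_1-\Phi[w_1]>(C_1-C_0)\epsilon$, and hence $Y>2\epsilon$. The function $Y$ is $O(1/t_1)$-Lipschitz. So the expected number of dyadic cubes of side $w_1$ in the column that meet $E$ is at most $N^{O(1)}L^2V_R$.

We apply Lemma~\ref{lem:lens}(b) for $j=2,\ldots,K$. Inside each of these cubes, $E$ meets at most $L^{(K-1)(d-1/(2d))}$ dyadic cubes of side $w_K$. Each of those lies above a fraction $L^{-(K-1)d}$ of the lattice points of $[0,w_1)^d$. Since $K-1=6d$, the probability in question is at most
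\[
N^{O(1)}L^{2-3}V_R+O(1/R).
\]
The sum over $R\geq2^N$ and the $N$ values of $w/R$ is $O(1/N)$ for large $b_2$.
\end{IEEEproof}

We can now prove both main theorems.

\begin{IEEEproof}[Proof of Theorems~\ref{thm:smb} and~\ref{thm:code}]
We bound the information from below and the code length from above.

\emph{Part one.} The levels and the scales $R$ are dyadic. So, almost surely, Proposition~\ref{prop:return} holds at all large levels and $\Good_R$ holds for all large $R$. Fix a large level $N_1$. For large $R$ and $r\in[R,2R)$, start at $w=R2^{-N_1}$ and apply part (i) of the proposition as long as possible. Each application leaves $w\gtrsim L$, so we can finish with part (ii).

At most $N$ steps start at level $N$, and each loses $O(N^{-2})$. Consequently
\[
\Phi((0,r);1,0,0)\geq\Phi[R2^{-N_1}]-O(1/N_1).
\]
By Lemmas~\ref{lem:compare} and~\ref{lem:coarse}, the lower limit of the right side is at least $h-O(1/N_1)$. Let $N_1\to\infty$, and use~\eqref{eq:finest} for a sequence of densities with $\|\chi\|_\infty\to1$. Since $|S_r|\sim s_dr^{d-1}$, we obtain
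\begin{equation}\label{eq:liminf}
\liminf_{r\to\infty}I(S_r\mid B_r)/|S_r|\geq h\quad\text{almost surely.}
\end{equation}

\emph{Part two.} Fix $k\geq2$ and an offset. Consider the $n$ cubes of a shell that have a given stem, and suppose that a word $y$ occurs in $n_y$ of them. The gaps $g$ belonging to $y$ have sum at most $n$, even if the position of the first occurrence is counted as a gap. By concavity, the sum of $\log g$ over these $n$ cubes is at most $\sum_yn_y\log(n/n_y)$.

By Gibbs' inequality, this is at most $-\sum_yn_y\log\mu(y\mid\text{stem})$. It is also at most $nk^d$. By concavity again, the remaining terms in the pointer lengths add up to $O(n\log k)$. The number of words written out is bounded in terms of $k$.

Write $\lambda_v=v+\Lambda_k$. There are $O(kr^{d-1})$ such cubes meeting $S_r$. Averaging over the $k^d$ offsets gives, for large $r$,
\[
|C_r|\leq k^{-d}\sum_vI(\lambda_v\cap S_r\mid\lambda_v\cap B_r)+O(r^{d-1}k^{1-d}\log k)+O_k(1).
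\]
Let $W(\theta,s)=\{u\in\Lambda_k:s+u\cdot\theta<0\}$. With $\theta=v/|v|$ and $s=|v|-r$, we have
\[
\lambda_v\cap B_r=v+W(\theta,s),\qquad\lambda_v\cap B_{r+1}=v+W(\theta,s-1),
\]
unless $(\theta,s)$ is within $o(1)$ of a fixed compact null set. There are finitely many pairs of shapes, and for each pair the conditional information is essentially bounded. By Proposition~\ref{prop:shell}, the sum over $v$, divided by $|S_r|$, tends almost surely to
\[
\iint\big[H(W(\theta,s-1))-H(W(\theta,s))\big]\,ds\,d\theta=H(\Lambda_k).
\]
The $s$-integral telescopes because $W(\theta,s)$ decreases from $\Lambda_k$ to $\emptyset$. Letting $k\to\infty$ gives $\limsup_r|C_r|/|S_r|\leq h$ almost surely. Together with~\eqref{eq:barron} and~\eqref{eq:liminf}, this proves both theorems.
\end{IEEEproof}

\section{Remarks}\label{sec:remarks}

Suppose that the sites are scanned shell by shell, one per unit of time, and that a channel carries a fixed number $h'>h$ of code symbols per unit of time. By Theorem~\ref{thm:code}, $h'|S_{r+1}|-|C_r|\to\infty$ almost surely. Any initial backlog is therefore cleared, and eventually each shell is delivered while the next one is scanned. The $n$-th site is then delayed by $O(n^{1-1/d})$, with a constant that depends only on $d$. The time from which this holds depends on the process and the realization, and we obtain no rate of convergence in Theorems~\ref{thm:smb} and~\ref{thm:code}.

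By the chain rule, Theorem~\ref{thm:smb} extends to the layers $B_{r'}\setminus B_r$, uniformly in the integers $r'>r$. Proposition~\ref{prop:cubes} shows that no vanishing relative thickness suffices for cubes. We have treated only Euclidean balls in the full lattice. It remains open to determine the convex bodies whose dilates satisfy~\eqref{eq:main} for every ergodic process.

\end{document}
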